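\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Vol}{\mathrm{Vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Slow bargaining on an Eid souk: a law of price adjustment and the failure of the Walrasian conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
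\maketitle

\begin{abstract}
In the kinetic souk of Riane and David, agents bargain in random pairs and leave once they have traded. These authors conjectured that the outcome becomes Walrasian when the concession rates go to zero. We identify the limit, both for the kinetic equation and for large finite markets, when the rates vanish at a fixed ratio and the initial prices are bounded and non-degenerate. After an initial layer, simultaneous trades take place at one price, which solves a free boundary problem with memory. For bounded densities of bounded variation, the limit is unique, and the price moves at a speed equal to the imbalance of the order flows divided by the depth of the market.

The conjecture is false. In an example with linear supply and demand, the volume tends to $1-\exp(-1)$ instead of $1/2$, and the closing price is not the Walrasian one. For given regular supply and demand curves, the conjecture fails on an open and dense subset of the regular markets whose opening offers all lie below the opening asking prices. Under the same separation, it holds when the opening prices are ordered like the reservation prices. If they are ordered up to an error $\sigma$, the volume is at most the one produced by a subsidy of $\sigma$ per unit, a bound which cannot be improved in general.
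\end{abstract}

\tableofcontents

\section{Introduction}

In 1948, Edward Chamberlin reported that students who bargain in pairs trade more than the crossing of supply and demand predicts \cite{Chamberlin}. Fifty years later, Steve Smale included the dynamics of prices among his problems for the new century \cite{Smale}. Behind both lies the same question: if prices are set by the agents, and if trades are final, which equation does the market price obey, and where does it lead? The t\^atonnement and the process of Hahn and Negishi \cite{HahnNegishi} assume such an equation, driven by excess demand. For strategic agents, the theorems of Gale \cite{Gale} and of Satterthwaite and Shneyerov \cite{SS} show that equilibrium prices become Walrasian as frictions disappear.

Riane and David \cite{RD} recently introduced a model in which this question can be asked for non-strategic agents during a single market day. On their sheep souk, a buyer and a seller who meet either trade and leave, or move their prices towards each other, within their reservation prices. They proved that the resulting kinetic equation is well-posed and converges to a state in which a price bracket separates the remaining agents. Their simulations show Chamberlin's excess volume, which falls from $23\%$ to $4\%$ as the concessions get smaller. This led them to the following statement \cite[Conjecture 5.1]{RD}, which we call the \emph{Walrasian conjecture}: in a souk with as many buyers as sellers, the final bracket and the volume tend to the Walrasian price and volume as the concession rates vanish.

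Experimental economists know one mechanism by which trades at wrong prices can lead to the right allocation. On the \emph{Marshallian path}, buyers trade in decreasing order of value and sellers in increasing order of cost \cite{Brewer,Plott}. We shall see that slow bargaining follows this path if the opening prices are already in this order, but does not create the order by itself.

Mathematically, small concessions lead to a fast reaction limit, in which two populations are segregated by an interface. Such limits are known for competing diffusive species \cite{Dancer,DeMasi}. The closest results on price formation are those of Burger, Caffarelli, Markowich and Wolfram \cite{Burger1,Burger2}, who derived the free boundary model of Lasry and Lions \cite{LasryLions} from a Boltzmann-type equation. In these works, a linear combination of the densities or of their translates leads to a scalar parabolic equation. The souk has no such reduction. No diffusion survives in the limit, and the speed of each side depends on the whole of the other side. Moreover, agents stop at their reservation prices, where the interface may come back to find them, so that the limit problem has a memory.

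In this paper, we determine the limit of small concessions, at a fixed ratio between the rates of the two sides, and we settle the conjecture. Prices are bounded, and the initial data satisfy a non-degeneracy condition (H1), which excludes atoms. We call them \emph{regular} if they have bounded densities of bounded variation, and \emph{separated} if no opening offer exceeds an opening asking price. The paper is organized around the following results.

\begin{enumerate}
\item[\emph{i}.] In Section \ref{sec:model}, we formulate the limit problem. In Section \ref{sec:unique}, we prove that, for regular data, it has at most one solution, and that while trade is going on its price obeys
\[
\dot p=\frac{\text{flow of buyers reaching }p\;-\;\text{flow of sellers reaching }p}{\text{depth of the market at }p}\, .
\]
A relation of this form was observed in limit order books by Cont, Kukanov and Stoikov \cite{Cont}. Here it is derived from bilateral bargaining.
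\item[\emph{ii}.] In Section \ref{sec:conv}, we prove that the souk approaches the solutions of the limit problem, including its state after infinite time. This holds for the kinetic equation, and for finite markets whose size tends to infinity at any speed.
\item[\emph{iii}.] In Section \ref{sec:walras}, we prove the conjecture for separated data whose opening prices are ordered like the reservation prices, and we bound the excess volume when the order is approximate. We then prove that, for given regular supply and demand curves which cross strictly, the conjecture fails on an open and dense set of regular separated data.
\item[\emph{iv}.] In Section \ref{sec:example}, we solve the limit problem for separated data in which sellers ask their cost. Both parts of the conjecture fail in an explicit example, the bound on the excess volume is sharp, and almost all the gains from trade can be lost.
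\end{enumerate}

\section{The souk and its limit problem}\label{sec:model}

\subsection{Agents}

We fix $R>0$. A buyer has an offer $x$ and a reservation price $v$, and a seller has an asking price $y$ and a cost $c$. Their states lie in
\[
\Omega_b=\{(x,v)\, ,\ 0\leq x\leq v\leq R\}\, ,\qquad \Omega_s=\{(y,c)\, ,\ 0\leq c\leq y\leq R\}\, .
\]
An agent is \emph{capped} when $x=v$, or $y=c$. The initial distributions $f_0$ and $g_0$ are finite nonnegative measures on $\Omega_b$ and $\Omega_s$, and $|\cdot|$ denotes the total mass. The \emph{Marshall curves} of $(f_0,g_0)$ are $D(q)=f_0\{v\geq q\}$ and $S(q)=g_0\{c\leq q\}$. The pair is \emph{separated} if $f_0\otimes g_0\{y<x\}=0$.

A set $U\subset\R^2$ is an \emph{upper set} if $U+\R_+^2\subset U$, and a \emph{lower set} if its complement is an upper set.

\begin{assumption}\ 
\begin{enumerate}
\item[(H1)] The measures $f_0$ and $g_0$ give no mass to the boundary of any upper set.
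\item[(H2)] The measures $f_0$ and $g_0$ have densities in $L^\infty(\R^2)\cap BV(\R^2)$.
\end{enumerate}
\end{assumption}

Assumption (H1) is in force throughout, and (H2) is used only where stated. By (H1), the four marginals have no atoms. The boundary of an upper set never contains two points which are strictly ordered in both coordinates. Hence (H1) holds for measures with a density with respect to a product of atomless measures, for atomless measures on a strictly increasing curve, and for sums of such measures.

\subsection{The bargaining rule}

Let $\Lambda$ be a probability measure on $[0,1]^2$ such that
\[
\alpha=\int a\,d\Lambda(a,b)>0\, ,\qquad \gamma=\int b\,d\Lambda(a,b)>0\, ,
\]
and let $0\leq\eps<1/2$. We use the rule of \cite{RD} with concession rates $(\eps a,\eps b)$, where $(a,b)$ is drawn from $\Lambda$ at each meeting. If $y\leq x$, the two agents trade at the price $y$ and leave. Otherwise their prices become
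\begin{equation}\label{eq:rule}
x'=\min\big(v,\,x+\eps a(y-x)\big)\, ,\qquad y'=\max\big(c,\,y-\eps b(y-x)\big)\, ,
\end{equation}
and they part without trading, since $\eps<1/2$ implies $x'<y'$. With the meeting rate normalized to $1$, the kinetic equation is
\begin{equation}\label{eq:kin}
\frac{d}{dt}\int\phi\,df(t)=\int\Big(\1_{\{y>x\}}\phi(x',v)-\phi(x,v)\Big)\,df(t)\,dg(t)\,d\Lambda
\end{equation}
for continuous $\phi$, together with the analogous equation for $g$. We use two results of \cite{RD}.
\begin{enumerate}
\item[(R1)] For $\eps\geq0$, this system has a unique solution which is continuous in total variation. It is nonnegative, and $|f(t)|-|g(t)|$ is constant \cite[Theorem 3.3, Propositions 3.2 and 3.4]{RD}.
\item[(R2)] For $\eps>0$, the solution converges narrowly as $t\to+\infty$. If both limits are nonzero, then any $(x,v)$ and $(y,c)$ in their supports satisfy $x\leq y$, and $x<y$ implies $x=v$ and $y=c$ \cite[Theorem 4.3]{RD}.
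\end{enumerate}
In (R2), the largest offer $p_-$ and the smallest asking price $p_+$ in these supports define the \emph{final bracket} $[p_-,p_+]$.

We also consider the \emph{souk of size $n$}, which underlies the simulations of \cite{RD}. It has finitely many agents, each of mass $1/n$, and each buyer meets each seller at rate $1/n$. Then $f(t)$ and $g(t)$ denote the random empirical measures. By convention, $n=\infty$ stands for (\ref{eq:kin}).

We may speak of individual agents also when $n=\infty$. Given $g$, equation (\ref{eq:kin}) is the forward equation of a killed jump process with bounded rates, namely a buyer who meets sellers at rate $g(t)$. This linear equation has a unique solution, so that $f(t)/|f_0|$ is the law of this buyer on the event that he is still present. The mass of the buyers with a given behaviour means $|f_0|$ times its probability. Trades occur at the rate $\1_{\{y\leq x\}}f(t)\otimes g(t)$, whether they are counted by the buyers or by the sellers.

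\subsection{The initial layer}

Concessions act on the \emph{slow time} $\tau=\eps t$. Before that, the agents whose opening prices are compatible trade with each other.

\begin{lemma}\label{lem:layer}
The solution $(f^0,g^0)$ of (\ref{eq:kin}) with $\eps=0$ decreases, as $t\to+\infty$, to a separated pair $(\mu,\nu)$. This pair satisfies (H1), and it satisfies (H2) if $(f_0,g_0)$ does. If $(f_0,g_0)$ is separated, then $(\mu,\nu)=(f_0,g_0)$.
\end{lemma}

\begin{proof}
We have $f^0(t)=\exp\big(-\int_0^tg^0(s)\{y\leq x\}\,ds\big)f_0$. Hence $f^0(t)$ decreases to the product of $f_0$ by a monotone function of $x$ with values in $[0,1]$, which preserves (H1) and (H2). The same holds for $g^0$. The trading rate $f^0(t)\otimes g^0(t)\{y\leq x\}$ is integrable in $t$ and at least $\mu\otimes\nu\{y\leq x\}$, so that this last number is zero. For separated data, the trading rate vanishes at all times, by (H1).
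\end{proof}

\subsection{One-price solutions}

In the limit problem, a buyer is labelled by his state $(z,v)$ after the initial layer, with distribution $\mu$, and a seller by his state $(w,c)$, with distribution $\nu$.

\begin{definition}[One-price solution]\label{def:sol}
Let $p:\R_+\to[0,R]$ be Lipschitz continuous. Let $X_\tau$ and $Y_\tau$ be increasing affine maps of $\R$, locally Lipschitz in $\tau$, with $X_0=Y_0=\mathrm{id}$. Set
\begin{align*}
x_\tau(z,v)&=\min(v,X_\tau(z))\, , & \cB_\tau&=\{(z,v)\in\R^2\, ,\ x_s(z,v)\geq p(s)\text{ for some }s\leq\tau\}\, ,\\
y_\tau(w,c)&=\max(c,Y_\tau(w))\, , & \cS_\tau&=\{(w,c)\in\R^2\, ,\ y_s(w,c)\leq p(s)\text{ for some }s\leq\tau\}\, .
\end{align*}
Let $\mu_\tau$ and $\nu_\tau$ be the restrictions of $\mu$ and $\nu$ to the complements of $\cB_\tau$ and $\cS_\tau$, and let $f_\tau$ and $g_\tau$ be their images by $(x_\tau,v)$ and $(y_\tau,c)$. The triple $(p,X,Y)$ is a \emph{one-price solution} if
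\begin{gather}
\mu(\cB_\tau)=\nu(\cS_\tau)=:V(\tau)\qquad\text{for all }\tau\geq0\, ,\label{eq:balance}\\
\partial_\tau X_\tau(z)=\alpha\int\big(y-X_\tau(z)\big)\,dg_\tau\, ,\qquad \partial_\tau Y_\tau(w)=\gamma\int\big(x-Y_\tau(w)\big)\,df_\tau\qquad\text{for a.e. }\tau\, .\label{eq:flow}
\end{gather}
\end{definition}

In words, each agent drifts towards the mean price of the other side until he is capped, and trades when he first touches the price $p$. The price moves in such a way that buyers and sellers leave in equal numbers.

We write $N_b=|f_\tau|$ and $N_s=|g_\tau|$. The slopes of $X_\tau$ and $Y_\tau$ are $A_\tau=\exp(-\alpha\int_0^\tau N_s)$ and $C_\tau=\exp(-\gamma\int_0^\tau N_b)$, and both maps send $[0,R]$ into itself. Since the agents present satisfy $x<p<y$, the speeds of the uncapped buyers and sellers at the price $p$ are nonnegative:
\[
u_b=\alpha\int(y-p)\,dg_\tau\geq0\, ,\qquad u_s=\gamma\int(p-x)\,df_\tau\geq0\, .
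\]
With $\xi(s)=X_s^{-1}(p(s))$ and $Q(\xi,p)=[\xi,+\infty)\times[p,+\infty)$, we have
\begin{equation}\label{eq:quadrants}
\cB_\tau=\bigcup_{s\leq\tau}Q\big(\xi(s),p(s)\big)\, .
\end{equation}
Thus $\cB_\tau$ is a closed upper set, and likewise $\cS_\tau$ is a closed lower set. The \emph{exit time} $T\in[0,+\infty]$ of a buyer is the first time at which $x_T\geq p(T)$. We set $\cB_\infty=\{T<+\infty\}$, and we denote by $\mu_\infty$ and $\nu_\infty$ the decreasing limits of $\mu_\tau$ and $\nu_\tau$. The reflection $q\mapsto R-q$ exchanges buyers and sellers, so that every statement on buyers has a symmetric one on sellers.

\begin{lemma}\label{lem:basic}
For every one-price solution:
\begin{enumerate}
\item up to a $\mu$-null set, $\cB_\tau=\{x_s>p(s)\text{ for some }s\leq\tau\}$;
\item $V$ is continuous, $V(0)=0$, and $X$ and $Y$ are $C^1$ in time. On both sides, the finite exit times have the distribution $dV$, and $x_T=p(T)$ for almost every buyer who trades;
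\item the offer $x_\tau$ of a buyer is nondecreasing until his exit. In particular, a capped buyer remains capped.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $(z,v)$ is interior to $\cB_\tau$, then $(z-r,v-r)\in\cB_\tau$ for some $r>0$, so that $x_s(z,v)>p(s)$ for some $s\leq\tau$. The boundary of $\cB_\tau$ is null by (H1). This argument does not use (\ref{eq:balance}) or (\ref{eq:flow}).

(2) By (1), the set $\{T=\tau\}$ is null for $\tau>0$, so that $V$ is continuous. If $V(0)>0$, then $\mu\{z>p(0)\}$ and $\nu\{w<p(0)\}$ are both positive, which contradicts the separation. The other assertions follow.

(3) At a time $\tau<T$ at which $X_\tau(z)<v$, we have $X_\tau(z)<p(\tau)$, and (\ref{eq:flow}) gives $\partial_\tau X_\tau(z)\geq0$.
\end{proof}

\begin{remark}
If the trajectories $x_\tau$ and $y_\tau$ were given, the pairs would be formed greedily, in the order of their crossing times. This is a stable matching for aligned preferences, as studied in \cite{Echenique}. Here the trajectories depend on the matching, through (\ref{eq:flow}).
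\end{remark}

\section{Uniqueness and the law of price adjustment}\label{sec:unique}

In this section, we assume (H2). For $r\geq0$, we write $U^r=U-(r,r)$ if $U$ is an upper set, and $U^r=U+(r,r)$ if $U$ is a lower set. The densities are bounded and have bounded support, so that
\begin{equation}\label{eq:shift}
\mu(U^r\setminus U)+\nu(U^r\setminus U)\leq Kr\, ,
\end{equation}
with $K$ independent of $U$. Below, $K$ denotes constants which may also depend on the solutions and on a bounded time interval. By (\ref{eq:quadrants}), $\cB_{\tau+h}\subset(\cB_\tau)^{Kh}$, so that $V$ is locally Lipschitz continuous.

\subsection{Uniqueness}

A higher price removes fewer buyers and more sellers, while (\ref{eq:balance}) is a conservation law. The principle that monotonicity and conservation give a contraction in $L^1$ goes back to Crandall and Tartar \cite{CrandallTartar}. The difficulty here is that two solutions are transported by different flows.

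\begin{theorem}[Uniqueness]\label{thm:unique}
Under (H2), any two one-price solutions have the same $X_\tau$, $Y_\tau$, $\mu_\tau$ and $\nu_\tau$, and their prices coincide on the support of $dV$.
\end{theorem}

\begin{proof}
Let $(p,X,Y)$ and $(\tilde p,\tilde X,\tilde Y)$ be two solutions, considered on a bounded time interval. Let $\theta_\tau=X_\tau^{-1}\circ\tilde X_\tau$ and $\vartheta_\tau=Y_\tau^{-1}\circ\tilde Y_\tau$, acting on the first coordinate of $\R^2$. We identify an affine map with its two coefficients, and we set
\begin{gather*}
\ell(\tau)=\int_0^\tau\big(|\dot\theta_s|+|\dot\vartheta_s|\big)\,ds\, ,\qquad \hat\cB_\tau=\theta_\tau(\tilde\cB_\tau)\, ,\qquad \hat\cS_\tau=\vartheta_\tau(\tilde\cS_\tau)\, ,\\
\Phi_+=\mu(\cB_\tau\setminus\hat\cB_\tau)+\nu(\hat\cS_\tau\setminus\cS_\tau)\, ,\qquad \Phi_-=\mu(\hat\cB_\tau\setminus\cB_\tau)+\nu(\cS_\tau\setminus\hat\cS_\tau)\, .
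\end{gather*}
By (\ref{eq:shift}), $\Phi_+$ and $\Phi_-$ are Lipschitz continuous. They vanish at $\tau=0$.

\emph{Step 1: $\Phi_+$ hardly increases when $p\geq\tilde p$.} Let $h>0$ and
\[
r=\max_{[\tau,\tau+h]}(\tilde p-p)^++\ell(\tau+h)-\ell(\tau)\, .
\]
For $s\in[\tau,\tau+h]$, the maps $\theta_{\tau+h}\circ\theta_s^{-1}$ and $\vartheta_s\circ\vartheta_{\tau+h}^{-1}$ move the points of a bounded set by at most $Kr$. If $x_s(z,v)\geq p(s)$, then $X_s(z+r/A_s)\geq\tilde p(s)$ and $v+r\geq\tilde p(s)$, so that $(z+r/A_s,v+r)\in\hat\cB_s$. If $\tilde y_s(w,c)\leq\tilde p(s)$, then in the same way $(\vartheta_s(w)-r/C_s,c-r)\in\cS_s$. Therefore, within $[0,R]^2$,
\[
(\cB_{\tau+h}\setminus\cB_\tau)\cup\hat\cB_\tau\subset(\hat\cB_{\tau+h})^{Kr}\, ,\qquad \hat\cS_{\tau+h}\subset(\hat\cS_\tau\cup\cS_{\tau+h})^{Kr}\, ,
\]
and (\ref{eq:shift}) gives $\Phi_+(\tau+h)\leq\Phi_+(\tau)+Kr$.

Since $p-\tilde p$ has derivative zero almost everywhere on its zero set, the maximum in the definition of $r$ is $o(h)$ for almost every $\tau$ such that $p(\tau)\geq\tilde p(\tau)$. Hence $\dot\Phi_+\leq K\dot\ell$ almost everywhere on $\{p\geq\tilde p\}$. By symmetry, $\dot\Phi_-\leq K\dot\ell$ almost everywhere on $\{p\leq\tilde p\}$. In both cases,
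\begin{equation}\label{eq:Phi}
\dot\Phi_++\dot\Phi_-\leq2K\dot\ell+|\dot\Phi_+-\dot\Phi_-|\, .
\end{equation}

\emph{Step 2: $\Phi_+-\Phi_-$ has small variation.} Applying (\ref{eq:balance}) to both solutions, we obtain
\[
\Phi_+-\Phi_-=\big[\nu(\hat\cS_\tau)-\nu(\tilde\cS_\tau)\big]-\big[\mu(\hat\cB_\tau)-\mu(\tilde\cB_\tau)\big]\, .
\]
Let $m$ be the density of $\mu$, and let $m_s(z,v)=\theta_s'\,m(\theta_s(z),v)$, where $\theta_s'$ is the slope of $\theta_s$. The second bracket equals $J(\tau)=\int_{\tilde\cB_\tau}(m_\tau-m_0)$. Since $m$ has bounded variation and bounded support, $\|m_{s'}-m_s\|_{L^1}\leq K|\ell(s')-\ell(s)|$. For a partition $(s_j)$ of $[0,\tau]$,
\[
|J(s_{j+1})-J(s_j)|\leq\|m_{s_{j+1}}-m_{s_j}\|_{L^1}+\int_{\tilde\cB_{s_{j+1}}\setminus\tilde\cB_{s_j}}\sum_i|m_{s_{i+1}}-m_{s_i}|\, .
\]
The domains of the last integrals are disjoint. Summing over $j$, we see that the variation of $J$ on $[0,\tau]$ is at most $K\ell(\tau)$. The first bracket is treated in the same way, and (\ref{eq:Phi}) gives $\Phi_++\Phi_-\leq K\ell$.

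\emph{Step 3: conclusion.} We have $|X_\tau-\tilde X_\tau|+|Y_\tau-\tilde Y_\tau|\leq K\ell(\tau)$. By Step 2 and (\ref{eq:shift}),
\[
\mu(\cB_\tau\triangle\tilde\cB_\tau)+\nu(\cS_\tau\triangle\tilde\cS_\tau)\leq K\ell(\tau)\, .
\]
The masses and first moments which appear in (\ref{eq:flow}) thus differ by at most $K\ell(\tau)$ between the two solutions, and so do the time derivatives of the flows. Hence $\dot\ell\leq K\ell$, and $\ell=0$ by Gronwall's lemma. The flows coincide, and almost every agent has the same exit time in both solutions. Finally, $p(T)=x_T=\tilde p(T)$ for almost every buyer who trades, so that $p=\tilde p$ on the support of $dV$.
\end{proof}

\subsection{The price equation}

At a given time, we introduce the densities of uncapped and of capped agents next to the price:
\begin{align*}
\rho_b&=\lim_{r\downarrow0}\tfrac1r\,f_\tau\{p-r<x<v\}\, , & \kappa_b&=\lim_{r\downarrow0}\tfrac1r\,f_\tau\{p-r<x=v\}\, ,\\
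\rho_s&=\lim_{r\downarrow0}\tfrac1r\,g_\tau\{c<y<p+r\}\, , & \kappa_s&=\lim_{r\downarrow0}\tfrac1r\,g_\tau\{c=y<p+r\}\, .
\end{align*}

\begin{theorem}[Law of price adjustment]\label{thm:law}
Under (H2), these limits exist at all times. For $dV$-almost every $\tau$, we have $\rho_b+\rho_s>0$ and
\begin{equation}\label{eq:law}
\dot p=\frac{\rho_bu_b-\rho_su_s}{\rho_b+\rho_s+\kappa}\, ,\qquad\text{where}\quad \kappa=\begin{cases}\kappa_s&\text{if }\rho_bu_b\geq\rho_su_s\, ,\\ \kappa_b&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Up to $O(r^2)$, the masses which define $\rho_b$ and $\kappa_b$ are the $\mu_\tau$-masses of the strips
\[
(\xi-r/A_\tau,\xi)\times[p,+\infty)\qquad\text{and}\qquad[\xi,+\infty)\times(p-r,p)\, .
\]
The density of $\mu_\tau$ is bounded. It has one-sided limits along almost every horizontal or vertical line, since it is the product of a $BV$ function by the indicator of a lower set. The limits thus exist by dominated convergence.

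Let $p$ and $V$ be differentiable at $\tau$. Differentiating $X_\tau(\xi)=p$ gives $A_\tau\dot\xi=\dot p-u_b$. Let $\xi_h$ and $p_h$ be the minima of $\xi$ and $p$ on $[\tau,\tau+h]$. The union of the quadrants $Q(\xi(s),p(s))$ over this interval is contained in $Q(\xi_h,p_h)$, and it contains $Q(\xi_h,p+Kh)$ and $Q(\xi+Kh,p_h)$. Hence
\[
V(\tau+h)-V(\tau)=\mu_\tau\big(Q(\xi_h,p_h)\big)+O(h^2)=\rho_bA_\tau(\xi-\xi_h)+\kappa_b(p-p_h)+o(h)\, .
\]
With the symmetric computation, this gives
\[
\dot V=\rho_b(u_b-\dot p)^++\kappa_b(-\dot p)^+=\rho_s(u_s+\dot p)^++\kappa_s(\dot p)^+\, .
\]
Since $V$ is locally Lipschitz continuous, this identity holds, with $\dot V>0$, for $dV$-almost every $\tau$. At such a time, the first expression forces $\dot p<u_b$, the second forces $\dot p>-u_s$, and $\rho_b=\rho_s=0$ is impossible. Therefore
\[
(\rho_b+\rho_s)\dot p+\kappa_s(\dot p)^+-\kappa_b(-\dot p)^+=\rho_bu_b-\rho_su_s\, ,
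\]
which is (\ref{eq:law}).
\end{proof}

The excess demand $D(p)-S(p)$ does not appear in (\ref{eq:law}). A buyer who is willing to pay more than $p$ enters the flow $\rho_bu_b$ only when his offer has reached $p$. The capped agents act as a brake: a rising price must first absorb the sellers who wait at their cost.

\section{Long-time behaviour and convergence}\label{sec:conv}

From now on, (H2) is no longer assumed.

\subsection{The final state of a one-price solution}

\begin{proposition}[Exhaustion]\label{prop:exhaust}
For every one-price solution, $\mu_\infty\otimes\nu_\infty\{v>c\}=0$.
\end{proposition}

\begin{proof}
Assume the contrary. Since the marginals have no atoms, we can choose a buyer $(z,v)$ and a seller $(w,c)$ who never trade, with $v>c$, such that the four integrals
\[
\int(v-v')^+d\mu_\infty\, ,\quad\int(z-z')^+d\mu_\infty\, ,\quad\int(c'-c)^+d\nu_\infty\, ,\quad\int(w'-w)^+d\nu_\infty\, ,
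\]
taken in the primed variables, are larger than some $\eta>0$. With $X=X_\tau(z)$ and $Y=Y_\tau(w)$, equation (\ref{eq:flow}) reads
\[
\dot X=\alpha N_s(p-X)+u_b\, ,\qquad \dot Y=-\gamma N_b(Y-p)-u_s\, .
\]
If the buyer is capped at some time, then from this time on $c<v<p<Y$, and the first integral shows that $u_s\geq\gamma\eta$. Hence $\dot Y\leq-\gamma\eta$ forever, which is absurd. By symmetry, the seller is never capped either.

We thus have $X<p<Y$ at all times. The second and fourth integrals give $u_s\geq\gamma\eta A_\tau$ and $u_b\geq\alpha\eta C_\tau$. The quantity $\alpha N_s-\gamma N_b$ is an affine function of $V$, hence monotone in time. By symmetry, we may assume that it is nonnegative for large $\tau$. The gap $d=Y-X$ then satisfies
\[
\dot d\leq-\gamma N_b\,d-\alpha\eta\,C_\tau\, ,\qquad\text{that is,}\qquad \frac{d}{d\tau}\Big(\frac{d}{C_\tau}\Big)\leq-\alpha\eta\, .
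\]
This contradicts $d>0$.
\end{proof}

Let $P_-$ be the essential supremum of $v$ for $\mu_\infty$, and $P_+$ the essential infimum of $c$ for $\nu_\infty$, with the values $0$ and $R$ if the measure is zero. By Proposition \ref{prop:exhaust} and (H1), $P_-\leq P_+$ and
\begin{equation}\label{eq:P}
\mu_\infty\{v\geq P\}=\nu_\infty\{c\leq P\}=0\qquad\text{for all }P\in[P_-,P_+]\, .
\end{equation}
We denote by $D_\infty$ and $S_\infty$ the Marshall curves of $(\mu_\infty,\nu_\infty)$. The total volume, initial layer included, is $\Vol=|f_0|-|\mu_\infty|=|g_0|-|\nu_\infty|$.

\subsection{Main result}

We consider a sequence of souks with parameters $\eps_k>0$, $\eps_k\to0$, with sizes $n_k\to\infty$, the value $\infty$ being allowed, and with deterministic initial data which converge narrowly to $(f_0,g_0)$. No relation between $\eps_k$ and $n_k$ is required.

Let $H^k$ be the measure which records the slow time $\tau$ and the price $y$ of the trades, and let $D_\infty^k$ and $S_\infty^k$ be the Marshall curves of the agents who never trade. We write $\|\cdot\|_{BL}$ for the bounded Lipschitz norm. For $0<\delta<1$ and a one-price solution $\mathbf s$, we set
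\begin{align*}
d_\delta^k(\mathbf s)={}&\sup_{\delta\leq\tau\leq1/\delta}\Big(\|f^k(\tau/\eps_k)-f_\tau\|_{BL}+\|g^k(\tau/\eps_k)-g_\tau\|_{BL}\Big)\\
&+\int_{\{\tau\geq\delta\}}|y-p(\tau)|\,dH^k+\|D_\infty^k-D_\infty\|_\infty+\|S_\infty^k-S_\infty\|_\infty\, .
\end{align*}

\begin{theorem}[The slow-bargaining limit]\label{thm:main}
Under (H1), one-price solutions exist, and $\inf_{\mathbf s}d_\delta^k(\mathbf s)\to0$ in probability, for every $\delta$. Under (H2), $d_\delta^k(\mathbf s)\to0$ in probability for every one-price solution $\mathbf s$.
\end{theorem}

\begin{proof}
We realize all the souks on one probability space, and we let $N$ bound all their masses. We shall use Helly's theorem in the following form: a bounded sequence of nonincreasing families of nonnegative measures on a compact metric space has a subsequence which converges narrowly at every time.

\emph{Step 1: the initial layer.} Let $\hat f^k(t)$ and $\hat g^k(t)$ be the distributions of the initial states $(z,v)$ and $(w,c)$ of the agents present at time $t$. Before $t$, an agent has on average at most $Nt$ meetings, each of which moves his price by at most $\eps_kR$. For $r>0$, the expected mass of the agents who have moved by more than $r$ thus tends to $0$. For continuous $\phi$, write
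\[
\int\phi\,d\hat f^k(t)=\int\phi\,df^k(0)-\int_0^t\iint\1_{\{w\leq z\}}\,\phi\,d\hat f^k(s)\,d\hat g^k(s)\,ds+\mathcal E_k\, .
\]
The error $\mathcal E_k$ comes from a martingale of variance $O(1/n_k)$, and from the pairs for which $\1_{\{y\leq x\}}\neq\1_{\{w\leq z\}}$. In such a pair, either $|w-z|\leq2r$, or one agent has moved by more than $r$. Since $f_0\otimes g_0\{w=z\}=0$, we obtain $\mathbb E|\mathcal E_k|\to0$.

Any subsequence therefore has a further subsequence along which these errors, and those of the sellers, tend to $0$ almost surely, for rational $t$ and for a countable dense set of $\phi$. The limit points of $(\hat f^k,\hat g^k)$ given by Helly's theorem are dominated by $(f_0,g_0)$, so that their product does not charge $\{w=z\}$. They thus satisfy the integral form of (\ref{eq:kin}) with $\eps=0$, at rational times and, by monotonicity, at all times. By (R1), they are equal to $(f^0,g^0)$.

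Hence $(f^k(t),g^k(t))\to(f^0(t),g^0(t))$ in probability for each $t$. By Lemma \ref{lem:layer} and a diagonal argument, there are times $t_k$, with $\eps_kt_k\to0$, such that $(f^k(t_k),g^k(t_k))\to(\mu,\nu)$ in probability. We now count the slow time from $t_k$, and we label the agents by their states at $t_k$. At the slow time $\tau$, we denote by $f^k_\tau$, $g^k_\tau$ the distributions of the states of the agents present, and by $\mu_\tau^k$, $\nu_\tau^k$ those of their labels.

\emph{Step 2: individual trajectories.} We attach to a buyer $(z,v)$ a variable $Z$, which starts from $z$ and jumps to $Z+\eps_ka(y-Z)$ at each of his meetings, including the last one. As long as he is present, his offer is exactly $\min(v,Z)$. Indeed, if $Z<v$, this is rule (\ref{eq:rule}). If $Z\geq v$ and the meeting is not a trade, then $y>v$, and the new value of $Z$ is again at least $v$.

Let $X^k$ and $Y^k$ solve (\ref{eq:flow}) with $g_\tau^k$ and $f_\tau^k$ in place of $g_\tau$ and $f_\tau$. In slow time, the buyer meets sellers at the rate $g^k_\tau/\eps_k$. Up to his exit,
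\[
Z_\tau-X_\tau^k(z)=M_\tau-\alpha\int_0^\tau|g_s^k|\,\big(Z_s-X_s^k(z)\big)\,ds\, ,
\]
where $M$ is a martingale, stopped at the exit, with $\mathbb EM_\tau^2\leq\eps_kR^2N\tau$. By variation of constants, $\sup|Z-X^k(z)|\leq2\sup|M|$. By Doob's inequality, the buyers whose offer differs from $\min(v,X_s^k(z))$ by more than $r$, at some time $s\leq\tau$ at which they are present, have an expected mass at most $16\eps_kR^2N^2\tau/r^2$. The same bound holds for the sellers. Moreover, the volume of trade is at most $N$, so that
\begin{equation}\label{eq:overlap}
\mathbb E\int_0^{+\infty}f_\tau^k\otimes g_\tau^k\{y\leq x\}\,d\tau\leq\eps_kN\, .
\end{equation}

Any subsequence thus has a further subsequence along which, almost surely, $(\mu_0^k,\nu_0^k)\to(\mu,\nu)$, the masses of deviating agents tend to $0$ for all $r$ and $\tau$, and the integral in (\ref{eq:overlap}) tends to $0$. We fix such a realization. It suffices to show that any subsequence has a further one along which $d^k_\delta(\mathbf s)\to0$ for some one-price solution $\mathbf s$.

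\emph{Step 3: construction of the price.} On $[0,R]$, the flows are Lipschitz continuous in time with the constant $L=RN$. By the theorems of Ascoli and Helly, we may assume that $X^k\to X$ and $Y^k\to Y$ locally uniformly, and that $\mu_\tau^k\to\mu_\tau$ and $\nu_\tau^k\to\nu_\tau$ for every $\tau$, for some nonincreasing families $\mu_\tau$ and $\nu_\tau$. Define $x_\tau$ and $y_\tau$ as in Definition \ref{def:sol}. By Step 2, $f^k_\tau$ and $g^k_\tau$ converge to the images $f_\tau$ and $g_\tau$ of $\mu_\tau$ and $\nu_\tau$. Equation (\ref{eq:flow}) follows by dominated convergence, and $|\mu|-|\mu_\tau|=|\nu|-|\nu_\tau|$.

By (\ref{eq:overlap}) and Fatou's lemma, $\mu_s\otimes\nu_s\{y_s<x_s\}=0$ for almost every $s$. Letting $s$ increase to $\tau$, and using $\mu_\tau\otimes\nu_\tau\leq\mu_s\otimes\nu_s$, we obtain the same property at every $\tau>0$. At $\tau=0$, it is the separation of $(\mu,\nu)$.

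Let $\underline p(\tau)$ be the essential supremum of $x_\tau$ for $\mu_\tau$, and $\overline p(\tau)$ the essential infimum of $y_\tau$ for $\nu_\tau$, with the values $0$ and $R$ for a zero measure. Then $\underline p\leq\overline p$ and, for $s\leq\tau$,
\[
\underline p(\tau)\leq\underline p(s)+L(\tau-s)\, ,\qquad \overline p(\tau)\geq\overline p(s)-L(\tau-s)\, .
\]
Consequently, $\underline p(s)-L|\tau-s|\leq\overline p(\tau)$ for all $s$ and $\tau$, in either order. The function
\[
p(\tau)=\sup_{s\geq0}\big(\underline p(s)-L|\tau-s|\big)
\]
is therefore $L$-Lipschitz and satisfies $\underline p\leq p\leq\overline p$. We use it to define $\cB_\tau$ and $\cS_\tau$.

\emph{Step 4: trades take place at the price $p$.} Fix $\tau$ and $r>0$, and a partition $(s_j)$ of $[0,\tau]$ with mesh at most $r/(4L)$. Consider a seller who trades at a time $s\in(s_j,s_{j+1}]$ with an asking price below $p(s)-2r$. Either his price deviates from $y_s$ by more than $r/2$, or his label lies in the closed set $\{y_{s_j}\leq p(s_j)-r\}$. He is present at $s_j$, and this set is null for $\nu_{s_j}$. The mass of such sellers thus tends to $0$. With the symmetric argument, all the trades before $\tau$, except a mass which tends to $0$, satisfy
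\begin{equation}\label{eq:oneprice}
p(s)-2r\leq y\leq x\leq p(s)+2r\, .
\end{equation}

A buyer whose label lies in the open set $O_r=\{x_s<p(s)-3r\text{ for all }s\leq\tau\}$ cannot take part in such a trade unless he deviates by more than $r$. Hence $(\mu_0^k-\mu_\tau^k)(O_r)\to0$, and $\mu_\tau=\mu$ on $O_r$. The sets $O_r$ cover the complement of $\cB_\tau$. On the other hand, $\mu_\tau\{x_s>p(s)\}\leq\mu_s\{x_s>p(s)\}=0$ for every rational $s\leq\tau$, so that $\mu_\tau(\cB_\tau)=0$ by the proof of Lemma \ref{lem:basic} (1). Thus $\mu_\tau$ is the restriction of $\mu$ to the complement of $\cB_\tau$, and likewise for $\nu_\tau$. This proves that $\mathbf s=(p,X,Y)$ is a one-price solution.

\emph{Step 5: large times.} Let $P$ satisfy (\ref{eq:P}). In every trade $c\leq v$, so that $v\geq P$ or $c\leq P$. The mass of the trades after $\tau$ is therefore at most $\mu_\tau^k\{v\geq P\}+\nu_\tau^k\{c\leq P\}$. Its upper limit in $k$ is at most $\mu_\tau\{v\geq P\}+\nu_\tau\{c\leq P\}$, which tends to $0$ as $\tau\to+\infty$. Hence $\mu_\infty^k\to\mu_\infty$ and $\nu_\infty^k\to\nu_\infty$. The final Marshall curves converge uniformly, since their limits are continuous.

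The same tail bound and (\ref{eq:oneprice}) show that the integral in $d_\delta^k$ tends to $0$. The convergence of $\mu_\tau^k$ is locally uniform in $\tau$, since these families are monotone and their limit is continuous in total variation. By Step 2, so is that of $f_\tau^k$, and likewise for the sellers. The shift of the slow time by $\eps_kt_k\to0$ does not affect these conclusions. Hence $d_\delta^k(\mathbf s)\to0$.

Finally, assume (H2), and let $\tilde{\mathbf s}$ be any one-price solution. The time marginal of the trades made after $t_k$ converges narrowly to $dV$, and $\int|p-\tilde p|\,dV=0$. By Theorem \ref{thm:unique}, $d_\delta^k(\tilde{\mathbf s})\to0$ as well.
\end{proof}

\begin{corollary}[Volume and final bracket]\label{cor:bracket}
Assume that all the one-price solutions have the same curves $D_\infty$ and $S_\infty$, as is the case under (H2). Then the total volume of the $k$-th souk converges to $\Vol$ in probability. If moreover $n_k=\infty$, $\mu_\infty\neq0$ and $\nu_\infty\neq0$, the final brackets satisfy
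\[
P_-\leq\liminf p_-^k\leq\limsup p_+^k\leq P_+\, .
\]
\end{corollary}

\begin{proof}
The volume is $|f^k(0)|-D_\infty^k(0)$. Let $r>0$. For large $k$, the supports in (R2) contain a buyer with $v>P_--r$ and a seller with $c>P_--r$. By (R2), either $x=v$, or $x=y\geq c$. In both cases, $p_-^k\geq x>P_--r$. The bound on $p_+^k$ is symmetric.
\end{proof}

\section{The Walrasian conjecture}\label{sec:walras}

In the rest of the paper, we add the following assumption.

\begin{assumption}\ 
\begin{enumerate}
\item[(H3)] There is a price $e$ such that $D(e)=S(e)$, and both curves are strictly monotone in a neighbourhood of $e$.
\end{enumerate}
\end{assumption}

A one-price solution is \emph{Walrasian} if, up to null sets, the agents who trade, in the initial layer or later, are exactly the buyers with $v>e$ and the sellers with $c<e$.

\begin{lemma}\label{lem:vol}
Every one-price solution satisfies $\Vol\geq D(e)$. Equality holds if and only if the solution is Walrasian, and then $P_-=P_+=e$.
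\end{lemma}

\begin{proof}
As in \cite[Corollary 4.4]{RD}, (\ref{eq:P}) gives $\Vol\geq\max(D(P),S(P))\geq D(e)$ for $P\in[P_-,P_+]$. By (H3), equality forces $P=e$. The buyers with $v>e$ and the sellers with $c<e$ then all trade, and they account for the whole volume. The converse is clear.
\end{proof}

\begin{remark}[Overlapping opening prices]
If $f_0\otimes g_0\{y<x,\ v<e\}>0$, a positive mass of buyers with $v<e$ trades in the initial layer, so that $\Vol>D(e)$. This is the case for the data simulated in \cite[Section 5]{RD}, once the normal laws are conditioned to a large bounded interval: the excess volume observed there does not tend to $0$. We now turn to separated data, for which this elementary obstruction is absent and $(\mu,\nu)=(f_0,g_0)$.
\end{remark}

\subsection{Ordered opening prices}

\begin{definition}
Let $\sigma\geq0$. The opening prices are \emph{ordered up to $\sigma$} if $v'>v+\sigma$ implies $z'\geq z$ for almost every pair of buyers $(z,v)$, $(z',v')$, and $c'>c+\sigma$ implies $w'\geq w$ for almost every pair of sellers $(w,c)$, $(w',c')$.
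\end{definition}

For instance, $\sigma=0$ when all the agents on each side open with the same margin, absolute or proportional.

\begin{theorem}[Subsidy bound]\label{thm:ordered}
Assume (H1) and (H3), and let the data be separated and ordered up to $\sigma$. For every $\Lambda$ and every one-price solution:
\begin{enumerate}
\item almost every agent whose reservation price differs from $e$ by more than $\sigma$ trades if and only if he trades in the Walrasian allocation;
\item the volume satisfies
\begin{equation}\label{eq:subsidy}
D(e)\leq\Vol\leq\max_q\,\min\big(D(q),S(q+\sigma)\big)\, .
\end{equation}
\end{enumerate}
If $\sigma=0$, the final bracket of (\ref{eq:kin}) shrinks to $e$ and the volume tends to $D(e)$ as $\eps\to0$, whether or not $|f_0|=|g_0|$.
\end{theorem}

\begin{proof}
Let $(z,v)$ be a typical buyer who trades, and let $T$ be his exit time. Since $\cB_T$ is an upper set, it contains almost every buyer with $v'>v+\sigma$. The buyers who trade later pay at most $v+\sigma$, so that $p\leq v+\sigma$ holds $dV$-almost everywhere on $[T,+\infty)$. Hence almost every seller who trades at or after $T$ has $c\leq v+\sigma$.

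The symmetric argument gives the same inequality when the seller leaves first. By Fubini's theorem, $c\leq v+\sigma$ for almost every buyer and seller who both trade, whether or not they trade with each other. Let $v_*$ be the essential infimum of $v$, and $c^*$ the essential supremum of $c$, over the agents who trade. We have obtained $c^*\leq v_*+\sigma$. By Lemma \ref{lem:vol},
\[
D(e)\leq\Vol\leq\min\big(D(v_*),S(c^*)\big)\, ,
\]
which proves (\ref{eq:subsidy}). By (H3), it also gives $v_*\leq e\leq c^*$, hence $v_*\geq e-\sigma$ and $c^*\leq e+\sigma$. By the first paragraph, almost every buyer with $v'>v_*+\sigma$ trades, and so does almost every seller with $c'<c^*-\sigma$. This proves (1). If $\sigma=0$, all the solutions are Walrasian, and Corollary \ref{cor:bracket} applies.
\end{proof}

The right-hand side of (\ref{eq:subsidy}) is the competitive volume of a market in which sellers receive $\sigma$ more than buyers pay.

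\subsection{Generic failure}

We now consider markets in which the opening prices do not sort the agents near $e$. Let
\[
F(z)=f_0\{x\leq z,\ v>e\}\, ,\qquad G(w)=g_0\{y\geq w,\ c<e\}\, ,
\]
and let $\underline z=\inf\{F>0\}$ and $\overline w=\sup\{G>0\}$. These are the lowest opening offer and the highest opening asking price among the agents who trade in the Walrasian allocation.

\begin{definition}
The data are \emph{mixed} if there are $z_1>\underline z$ and $w_1<\overline w$ such that, for every $r>0$,
\[
f_0\{x>z_1,\ e-r<v<e\}>0\, ,\qquad g_0\{y<w_1,\ e<c<e+r\}>0\, .
\]
\end{definition}

This holds as soon as $f_0$ and $g_0$ have positive densities on open sets which meet the lines $\{v=e\}$ and $\{c=e\}$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume (H1) and (H3), and let the data be separated and mixed. If, for some $\Lambda$, a one-price solution is Walrasian, then there is a $C^1$ function $\psi$, with $\psi(0)=0$ and $\psi'(0)>0$, such that
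\begin{equation}\label{eq:rigid}
G(\overline w-r)=F\big(\underline z+\psi(r)\big)\qquad\text{for all small }r\geq0\, .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau^*=\sup\{\tau\, ,\ V(\tau)<D(e)\}\in(0,+\infty]$. Almost every finite exit time is smaller than $\tau^*$.

\emph{Step 1: the last trades take place at the price $e$.} Since $z_1>\underline z$, there is a buyer with an opening offer $z_0<z_1$ and an exit time $\tau_1<\tau^*$. Let $(z,v)$ be a typical buyer who trades at a time $T>\tau_1$, so that $v>e$, and assume that $p(T)<e$. He is uncapped at $T$, hence also at $\tau_1$. Therefore
\[
X_{\tau_1}(z)<p(\tau_1)\leq X_{\tau_1}(z_0)\, ,
\]
and $\xi(T)=z<z_1$. By (\ref{eq:quadrants}), $\cB_T$ contains $\{z'>z_1,\ p(T)<v'<e\}$. This set has positive mass, which is impossible for a Walrasian solution.

Hence $p\geq e$ holds $dV$-almost everywhere after $\tau_1$. By symmetry, and after increasing $\tau_1<\tau^*$ if necessary, $p=e$ holds $dV$-almost everywhere after $\tau_1$.

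\emph{Step 2: the last agents arrive at a positive speed.} Almost every buyer with $v>e$ who is present at $\tau_1$ thus leaves at a time at which $X_\tau(z)=e$. By Lemma \ref{lem:basic} (3), he is uncapped and offers at most $e$ until then. Likewise, the sellers with $c<e$ who are present after $\tau_1$ ask at least $e$. The sellers with $c>e$ never leave. For $\tau\geq\tau_1$, the $C^1$ function $\zeta_b(\tau)=X_\tau^{-1}(e)$ therefore satisfies
\[
\dot\zeta_b=-\frac{\alpha}{A_\tau}\int(y-e)\,dg_\tau\leq-\alpha\int(c-e)^+\,dg_0<0\, .
\]
Each of these buyers leaves at the only time after $\tau_1$ at which $\zeta_b=z$. In particular, $\tau^*$ is finite. By symmetry, $\zeta_s(\tau)=Y_\tau^{-1}(e)$ is $C^1$ and has a positive derivative for $\tau\geq\tau_1$.

\emph{Step 3: the two flows are equal.} Choose one of the buyers of Step 2, with an opening offer $z_2>\underline z$. He is uncapped and present during $[0,\tau_1]$, so that $\xi>z_2$ on this interval. Hence all the buyers with $z\leq z_2$ are present at $\tau_1$. By Step 2, the mass of the buyers who have still to trade is $D(e)-V(\tau)=F(\zeta_b(\tau))$ as soon as $\tau\geq\tau_1$ and $\zeta_b(\tau)\leq z_2$. It follows that $\zeta_b(\tau^*)=\underline z$. By symmetry, $\zeta_s(\tau^*)=\overline w$, and
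\[
F(\zeta_b(\tau))=D(e)-V(\tau)=G(\zeta_s(\tau))\qquad\text{for }\tau\text{ close to }\tau^*\, .
\]
This is (\ref{eq:rigid}), with $\psi(r)=\zeta_b\big(\zeta_s^{-1}(\overline w-r)\big)-\underline z$.
\end{proof}

In words, a mixed market can be Walrasian only if the extreme tails of the opening prices of the two sides vanish at the same order. The existence of a function $\psi$ satisfying (\ref{eq:rigid}) is a property of the data alone. When it fails, no choice of bargaining powers gives the Walrasian outcome.

\begin{theorem}[Generic failure of the conjecture]\label{thm:generic}
Fix Marshall curves which satisfy (H3), and whose densities have bounded variation and compact support in $(0,R)$. Let $\mathcal O$ be the set of separated data which satisfy (H2) and have these curves. Then:
\begin{enumerate}
\item there is a subset of $\mathcal O$, dense for the total variation norm, on which $\Vol>D(e)$ for every $\Lambda$;
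\item for each $\Lambda$, the set $\{\Vol>D(e)\}$ is open in $\mathcal O$ for the narrow topology.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $(f_0,g_0)\in\mathcal O$, and let $q\in(0,R)$ be a price which separates the offers from the asking prices. Choose $r_0>0$ such that $q$ and all the reservation prices lie in $(r_0,R-r_0)$. For small $\lambda>0$, we modify the opening prices, keeping the reservation prices.
\begin{itemize}
\item A fraction $\lambda$ of the buyers draw a new offer, uniformly in $[0,r_0]$.
\item The sellers with $y>R-\lambda$, and a fraction $\lambda$ of the others, draw a new asking price with the density $2(R-y)/r_0^2$ on $[R-r_0,R]$.
\end{itemize}
The new data belong to $\mathcal O$, at a distance $O(\lambda)$ from the old ones. They are mixed, with $\underline z=0$, $\overline w=R$, $z_1=r_0/2$ and $w_1=R-r_0/2$. For small $r$, we have $F(r)\geq\lambda D(e)\,r/r_0$, whereas $G(R-r)=O(r^2)$. Hence (\ref{eq:rigid}) fails, and $\Vol>D(e)$ by Theorem \ref{thm:rigid} and Lemma \ref{lem:vol}.

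(2) Consider a sequence in $\mathcal O$ which converges narrowly to a point of $\mathcal O$, and let $\Vol_k$ and $\Vol$ be the corresponding limit volumes. By Corollary \ref{cor:bracket}, there is $\eps_k\leq1/k$ such that the volume of (\ref{eq:kin}) for the $k$-th data is within $1/k$ of $\Vol_k$. The same corollary, applied to this sequence of souks, shows that these volumes tend to $\Vol$. Hence $\Vol$ is continuous on $\mathcal O$.
\end{proof}

\section{An explicit illustration}\label{sec:example}

We finally consider separated data for which every seller asks his cost, so that $g_0$ is carried by $\{y=c\}$. The buyers then behave like a queue, in decreasing order of their opening offers. Each of them takes the cheapest sheep left, if he can afford it.

\begin{lemma}\label{lem:queue}
For such data and any one-price solution, let $W(z)=f_0\big(\cB_\infty\cap\{z'>z\}\big)$. Almost every buyer $(z,v)$ with $S(v)>W(z)$ trades, and almost no buyer with $S(v)<W(z)$ trades.
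\end{lemma}

\begin{proof}
The sellers are capped from the start, and each of them leaves when $p$ first reaches his cost. With $p^*(\tau)=\max_{[0,\tau]}p$, we thus have $V=S(p^*)$, and $p=p^*$ holds $dV$-almost everywhere.

Let $(z,v)$ be a typical buyer who trades at a time $T$. Almost every buyer $(z',v')$ who trades later has $v'\geq p^*(T)=p(T)$ and lies outside $\cB_T$, so that $z'<\xi(T)\leq z$. Hence $W(z)\leq V(T)=S(p(T))\leq S(v)$.

Let $(z,v)$ be a typical buyer who never trades. By Proposition \ref{prop:exhaust}, almost all the sellers with $c<v$ trade, so that the set of times $\{p<v\}$ has $dV$-mass at least $S(v)$. At such a time $s$, our buyer is uncapped, and $z<\xi(s)$. The buyers who leave at $s$ therefore have $z'>z$. Hence $S(v)\leq W(z)$.
\end{proof}

Let the reservation prices of both sides be uniform on $[1,2]$, with total mass $1$. Then $D(q)=2-q$, $S(q)=q-1$, $e=3/2$ and $D(e)=1/2$. Given $\sigma\in(0,1]$ and an integer $M\geq1$, we cut $I=[e-\sigma/2,e+\sigma/2]$ into equal intervals $I_1<\dots<I_M$, and $[1/3,2/3]$ into equal intervals $I_1'>\dots>I_M'$. The opening offers are the following:
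\begin{itemize}
\item $z=(v+1)/3$ if $v$ is above $I$, and $z=(v-1)/3$ if $v$ is below $I$;
\item if $v\in I_j$, then $z$ is uniform in $I_j'$, whatever the position of $v$ in $I_j$.
\end{itemize}
With sellers who ask their cost, these data satisfy (H1) and (H3). They are separated and ordered up to $\sigma$.

\begin{theorem}[Counterexample and sharpness]\label{thm:example}
For these data, every $\Lambda$ and every one-price solution:
\begin{enumerate}
\item if $M=1$, then $\Vol=\dfrac{1+\sigma}{2}-\sigma\exp(-1)$ and $P_-=P_+=1+\Vol$;
\item for every $M$, $\Vol\geq\dfrac{1+\sigma}{2}-\dfrac{\sigma}{M}$, while the upper bound in (\ref{eq:subsidy}) is $\dfrac{1+\sigma}{2}$.
\end{enumerate}
In particular, let $\sigma=M=1$. As $\eps\to0$, the volume of (\ref{eq:kin}) tends to $1-\exp(-1)\approx0.632$ instead of $0.5$, and the final bracket shrinks to $2-\exp(-1)\approx1.632$ instead of $1.5$.
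\end{theorem}

\begin{proof}
The buyers above $I$ come first and have mass $(1-\sigma)/2$. For them $S(v)>(1-\sigma)/2\geq W(z)$, so that they trade by Lemma \ref{lem:queue}. The buyers below $I$ come last. For them $S(v)<(1-\sigma)/2\leq W(z)$, so that they do not trade.

(1) We index the buyers of $I$ by their rank $r=2-3z\in[0,1]$. The pair $(r,v)$ has density $1$ on $[0,1]\times I$. By Lemma \ref{lem:queue},
\[
\frac{dW}{dr}=\frac{1+\sigma}{2}-W\, ,\qquad W|_{r=0}=\frac{1-\sigma}{2}\, ,
\]
and $\Vol$ is the value at $r=1$. The remaining buyers of $I$ are those with $v<1+W(r)$, and the remaining sellers are those with $c>1+\Vol$. This gives $P_-$ and $P_+$. It also shows that $D_\infty$ and $S_\infty$ do not depend on the solution, so that Corollary \ref{cor:bracket} applies.

(2) If almost all the buyers of $I$ trade, then $\Vol=(1+\sigma)/2$. Otherwise, let $j$ be the largest index such that a positive mass of buyers of $I_j$ does not trade. For a typical such buyer, $W(z)\geq S(v)\geq(1-\sigma)/2+(j-1)\sigma/M$. The buyers of $I_{j+1},\dots,I_M$ come after him and all trade, which adds $(M-j)\sigma/M$ to the volume.
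\end{proof}

The constant $1-\exp(-1)$ is familiar from online matching \cite{KVV}. For $\sigma=1$, the gains from trade are at most $\Vol\,(1-\Vol)\leq1/M$, against $1/4$ in the Walrasian allocation. Infinitely slow bargaining can thus waste almost all of them. The same construction works for general curves.

\begin{proposition}[Indeterminacy]\label{prop:any}
Let $D$ and $S$ be continuous Marshall curves which satisfy (H3), with reservation prices bounded away from $0$. For every $V^*$ such that
\[
D(e)\leq V^*<\min_q\big(D(q)+S(q)\big)\, ,
\]
there are separated data with these curves, satisfying (H1), for which $\Vol=V^*$ for every $\Lambda$ and every one-price solution.
\end{proposition}

\begin{proof}
Choose $v_*\leq e$ with $D(v_*)=V^*$. Cut $[v_*,R]$ into finitely many intervals, each containing a mass of buyers at most $\eta$, where $0<\eta<\min(D+S)-V^*$. These groups of buyers are placed in the queue in increasing order of $v$, and the buyers with $v<v_*$ form a last group. Each group opens uniformly in its own interval of offers, below all the reservation prices, and the sellers ask their cost.

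A buyer with $v\geq v_*$ has $W(z)\leq V^*-D(v)+\eta<S(v)$, and he trades by Lemma \ref{lem:queue}. A buyer with $v<v_*$ then has $W(z)\geq V^*\geq S(e)>S(v)$, and he does not trade.
\end{proof}

No souk can exceed the volume $\min(D+S)$, since each trade involves a buyer with $v\geq q$ or a seller with $c\leq q$. Up to this endpoint, every volume allowed by exhaustion and by voluntary trade is therefore a limit of slow bargaining.

\section{Conclusion}

When the concessions vanish at a fixed ratio, a souk with non-degenerate data behaves, after an initial layer, like a market with a single moving price. For regular data, this limit is unique and the price obeys equation (\ref{eq:law}). For one good and for this bargaining rule, we thus obtain a price dynamics which is derived from the behaviour of the agents.

This dynamics is driven by the flows of offers, and its outcome depends on the order of the opening prices. For separated data, the outcome is Walrasian when this order is that of the reservation prices, and an error $\sigma$ in the order creates at most the volume of a subsidy $\sigma$. For generic regular separated data, Chamberlin's excess volume survives in the limit.

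Several questions remain open. We have not obtained a rate of convergence, nor uniqueness under (H1) alone. Theorem \ref{thm:ordered} gives a sufficient condition for a Walrasian outcome and Theorem \ref{thm:rigid} a necessary one for mixed data, and some markets are covered by neither. It would also be interesting to know whether agents who return to the souk week after week can learn opening prices which are in the right order.

\end{document}
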